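# When can exact inference under the perfect phylogeny model avoid exhaustive search?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The tool EXACT of Ray *et al.* (2019) ranks phylogenies under the *Perfect Phylogeny Model* (PPM) by fitting each of the $q^{q-2}$ trees on $q$ nodes to $p$ noisy samples. Without noise, about $3^q$ steps suffice to find a tree that fits. We ask whether noise really makes enumeration necessary.

**Results:** The answer depends on the number of samples. For fixed $p$, equal variances, and frequencies given to $O(q)$ binary digits, we find the $j$th most likely tree exactly, for any $j$, in time $2^{O(q)}$. For unrestricted $p$, we prove a barrier. Finding a nearly most likely tree in time $q^{\alpha q}p^{O(1)}$ would solve SAT and Max-SAT, on formulas with $N$ variables and polynomially many clauses of any width, in randomized time $2^{(\alpha+\epsilon)N}$ for every $\epsilon>0$. This holds even for algorithms that only handle data drawn from the PPM itself, with worst-case mixing proportions and Gaussian noise of any prescribed level $0<\sigma\le q^{-3}$. Unless such formulas can be solved exponentially faster than by brute force, the exponent of EXACT is therefore optimal, however small the noise.

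## 1 Introduction

Bulk sequencing of a tumor or a bacterial population measures the frequency of each mutation in several samples. Under the PPM, mutations arise once and are never lost, so these frequencies constrain the tree along which the mutants evolved. Because the measurements are noisy, one wants the most likely trees, together with statistics over all trees.

Ray *et al.* (2019) obtain both by scoring every tree. Each score takes $O(pq^2)$ steps, so the search takes $O(pq^q)$ steps, which amounts to hours on a GPU at $q=11$. They argue that exhaustive search is needed when the noise is high or when accurate statistics are wanted. Their wider aim is to tell the limits of the model apart from the limits of our algorithms.

NP-hardness does not decide whether they are right. The noiseless problem is already NP-complete, yet it can be solved in $3^q$ steps, up to polynomial factors, because its constraints can be checked one family at a time. With noise, correcting one frequency changes the room available in distant branches. We determine how much this coupling can cost.

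**1. With few samples, enumeration is unnecessary** (Theorem 3.2). For polynomially bounded data and inverse variances, all trees can be counted and ranked by cost, to inverse-polynomial accuracy, in time $3^qq^{O(p)}$. For fixed $p$, equal variances, and frequencies with $O(q)$ digits, the ranking can be made exact in time $2^{O(q)}$.

**2. With many samples, beating enumeration means beating brute force for satisfiability** (Theorem 3.3). Time $q^{0.99q}p^{O(1)}$ for the PPM would give time $2^{0.991N}$ for all formulas of polynomial size in conjunctive normal form (CNF). The hard data obey the PPM exactly, have $q^{O(\log q)}$ samples, and carry independent Gaussian noise of any level $0<\sigma\le q^{-3}$. The difficulty thus comes from the noise alone, with no misfit of the model.

**3. Other common likelihoods face the same barrier** (Theorem 3.7). On worst-case data, polynomially many samples suffice. The barrier then also holds for binomial read counts, and for likelihoods integrated over the mixing proportions.

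## 2 Background and Related Work

El-Kebir *et al.* (2015, 2016) proved that the noiseless problem is NP-complete, and Qi *et al.* (2019) proved that counting its solutions is #P-complete. Marangola *et al.* (2026) study how additional constraints reduce the number of solutions. For noisy data, the fit of a *given* tree can be computed quickly (Jia *et al.*, 2018; Ray *et al.*, 2019; Schmidt and Raphael, 2024; Schmidt *et al.*, 2025). The search over trees is done by enumeration, by integer programming (Malikic *et al.*, 2015), or by stochastic search (Wintersinger *et al.*, 2022; Kulman *et al.*, 2024). We know of no earlier single-exponential algorithm for ranking trees from noisy data, and of no earlier evidence that the noisy problem needs superexponential time.

Lower bounds of the form $2^{\Omega(n\log n)}$ were derived for other problems from the Exponential Time Hypothesis (Lokshtanov *et al.*, 2018; Cygan *et al.*, 2017). That hypothesis was disproved in 2026 by subexponential algorithms for formulas of fixed clause width; see MIT Hardness Group *et al.* (2026). We use neither it nor its strong form. Our hardness theorems are unconditional reductions, and they become lower bounds under the following assumption.

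**Hypothesis H.** *For every $\epsilon>0$ there is a $d$ such that no randomized algorithm solves Max-SAT in time $O(2^{(1-\epsilon)N})$ on CNF formulas with $N$ variables and at most $N^d$ clauses of unrestricted width.*

Max-SAT asks for an assignment that violates the fewest clauses, so H follows from the same statement for SAT. To our knowledge, both statements remain open. Molter (2026) discusses how clauses of growing width obstruct the use of the new algorithms.

We borrow several tools. Storing logarithmically many variables in one vertex, and using a coloring to keep related variables apart, follows Lokshtanov *et al.* (2018) and Cygan *et al.* (2017). We also use the width reduction of Schuler (2005), which Sakai *et al.* (2015) extended to Max-SAT, and the subcube batch codes of Ishai *et al.* (2004). Our algorithm is a recursion over subsets, as used for Bayesian networks by Koivisto and Sood (2004), combined with an exchange argument from discrete convex analysis (Murota, 2003). The main new ingredient is a way to make Gaussian noise evaluate a clause.

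## 3 Materials and Methods

Trees have node set $[q]$ and root $r=1$, and $\partial v$ is the set of children of $v$. The matrix $U$ of a tree has $U_{v,v'}=1$ if $v=v'$ or $v$ is an ancestor of $v'$, and is zero elsewhere. The PPM says that the frequencies are $F=UM$, where each of the $p$ columns of $M$ is a probability vector. Equivalently, each column of $F$ has $F_r=1$ and lies in the polytope $P_T$ defined by

$$F_v\ \ge\ \sum_{c\in\partial v}F_c\qquad\text{for all }v\in[q].\tag{1}$$

The root's frequency is known, so we leave it out of all data and distances. We write $x_+=\max\{x,0\}$, and $\log$ has base 2.

### 3.1 Inference

Given measurements $\hat F$ and inverse variances $w_{v,s}\ge0$, the cost of a tree is

$$\mathcal C(T)=\sum_{s=1}^p\mathcal C_s(T),\qquad \mathcal C_s(T)=\min_{F\in P_T}\sum_{v\ne r}w_{v,s}(\hat F_{v,s}-F_v)^2.\tag{2}$$

This is the objective of Ray *et al.* (2019) with a uniform prior on trees. The maximized likelihood of $T$ is proportional to $e^{-\mathcal C(T)/2}$. A missing observation has weight zero.

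The noiseless case is our baseline. It is solved by the usual recursion for bin packing.

**Lemma 3.1.** *A tree whose polytope contains all columns of $\hat F$ can be found, if one exists, in $3^q(pq)^{O(1)}$ arithmetic operations.*

All proofs are in the Supplementary material.

### 3.2 Ranking all trees without enumeration

We say that an algorithm *ranks* the trees by a given cost if it can do both of the following:

- return the $j$th tree in a fixed order of nondecreasing cost, for any $j\le q^{q-2}$;
- count the trees of each cost, either in total or subject to a given ancestral relation.

These operations give the best trees, samples drawn according to likelihood, and marginal probabilities of ancestral relations.

**Theorem 3.2.** *The following bounds hold, apart from polynomial time for reading and rounding the input.*

*(a) Let $H\ge\max\{p,q\}$ be an integer that bounds all $|\hat F_{v,s}|$ and $w_{v,s}$. In time $3^qH^{O(p)}$, the trees can be ranked by a cost $\tilde{\mathcal C}$ such that $|\tilde{\mathcal C}(T)-\mathcal C(T)|\le1/H$ for every $T$.*

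*(b) Suppose that all $\hat F_{v,s}\in[0,1]$ are multiples of $1/G_0$, and that all variances lie in $\{\sigma^2,2\sigma^2,\dots,W\sigma^2\}$, for integers $G_0$ and $W$. Then the trees can be ranked by the exact cost $\mathcal C$ in time $(pG_0)^{O(p)}(2W)^{O(pq)}$.*

A recursion over subsets, with $M$ restricted to a grid, would count each tree once for every choice of $M$. We need each tree to be counted once, at its best $M$. Section 5 achieves this with an optimality certificate that is unique and can be checked while the tree is being assembled.

### 3.3 A barrier for many samples

Fix a rational noise level $\sigma=\sigma(q)\in(0,q^{-3}]$ that is computable in time polynomial in $q$. By *model data* we mean $\hat F=UM+\sigma g$, where the tree and $M$ are arbitrary and the entries of $g$ are independent standard Gaussians. All weights equal $\sigma^{-2}$. An algorithm receives $\sigma$ and polynomially many binary digits of each entry.

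**Theorem 3.3.** *Let $0<\alpha<1$. Suppose that a randomized algorithm runs in time $q^{\alpha q}p^{O(1)}$ and has the following property. For every tree and every $M$, when given model data, it returns a tree of cost at most $\min_T\mathcal C(T)+q^2$ with probability at least $2^{-q}$.*

*Then, for all $d$ and $\epsilon>0$, Max-SAT on CNF formulas with $N$ variables and at most $N^d$ clauses can be solved in randomized time $O(2^{(\alpha+\epsilon)N})$. In particular, Hypothesis H is false. The reduction uses $p=q^{O(\log q)}$ samples.*

The theorem also covers sampling. Under the distribution proportional to $e^{-\mathcal C/2}$, the trees that miss the minimum by more than $q^2$ have total probability at most $q^qe^{-q^2/2}$. Any sampler with total variation error at most $1/2$ therefore has the stated property for large $q$.

There is also a consequence that does not need H. Subgraph Isomorphism on $n$ vertices is expressed by a CNF formula with $n\lceil\log n\rceil$ variables and $O(n^4)$ clauses. Time $q^{o(q)}p^{O(1)}$ on model data would thus solve it in randomized time $O(n^{\epsilon n})$ for every $\epsilon>0$.

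The next two subsections explain the construction. Throughout, $N$ is large, and constants may depend on $d$ and $\epsilon$.

### 3.4 Storing an assignment in a tree

A tree holds about $q\log q$ bits. To preserve the exponent $\alpha$, nearly all of them must represent variables. We first put the formula in a suitable form, while adding few variables.

**Lemma 3.4.** *Fix an integer $d\ge1$ and $0<\epsilon<1/4$. In randomized time $2^{\epsilon N}N^{O(1)}$, Max-SAT with $N$ variables and at most $N^d$ clauses reduces to at most $2^{\epsilon N}$ instances, each with the following properties.*

*(i) It has between $N$ and $(1+\epsilon)N$ variables, and $N^{O(1)}$ clauses, counted with repetition.*

*(ii) All clauses have exactly $k$ literals, where $k=O(\log N)$ and $k\equiv3\pmod 4$.*

*(iii) The variables are colored with $O(N^\epsilon)$ colors, and no color occurs twice in a clause.*

Take one such instance, and set $\ell=\lfloor(1-2\epsilon)\log N\rfloor$ and $A=2^\ell$. Pad each color class with unused variables until its size is a multiple of $\ell^2A$. This adds $o(N)$ variables. Cut each class into *groups*, each made of $\ell A$ blocks of $\ell$ variables.

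Besides the root, we create two kinds of nodes. There is one *item* for each block. Each group also has $A$ *bins*, labeled by $\{0,1\}^\ell$. If $B$ is the total number of bins, then

$$q=1+(\ell+1)B=\Theta(N/\log N),\qquad q\log q\le\frac{1+\epsilon+o(1)}{1-2\epsilon}\,N.\tag{3}$$

A *placement* is a tree in which all bins are children of the root, and each bin has as children exactly $\ell$ items of its own group.

Give each item an independent uniform mask in $\{0,1\}^\ell$. A placement *encodes* the assignment in which each block equals its mask plus the label of its parent, modulo 2. A fixed assignment sends the items to independent uniform bins of their groups. In one group, all loads equal $\ell$ with probability

$$\frac{(\ell A)!}{(\ell!)^AA^{\ell A}}\ \ge\ \frac{(\ell A)!}{(\ell A)^{\ell A}}\ \ge\ e^{-\ell A}.$$

Hence any fixed assignment is encoded by some placement with probability at least $e^{-q}$.

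We exclude all other trees with $q$ *shape columns*. Entries that are not listed are zero.

- For each bin $b$, one column has $F_b=1$.
- For each item $i$, one column has the value $1/A$ at $i$ and at every bin of its group.
- One column has $1/(\ell B)$ at every item and $1/B$ at every bin.

**Lemma 3.5.** *If $T$ is a placement, then $P_T$ contains every shape column. Otherwise, some shape column is at distance at least $q^{-3/2}$ from $P_T$. Moreover, given two placements and a shape column, some relabeling of the nodes fixes the column and maps one placement to the other.*

### 3.5 Making the noise evaluate a clause

The true frequencies must be chosen without knowing a good assignment. We choose them to fit *every* placement perfectly. Placements will differ only in how well they absorb the noise.

A *test* consists of a set $I$ of items from distinct groups and a set $S$ of bins. Its true frequencies are

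$$F_i=\begin{cases}2a,&i\in I,\\ a,&i\notin I,\end{cases}\qquad F_b=\begin{cases}(\ell+1)a,&b\in S,\\(\ell+2)a,&b\notin S,\end{cases}\tag{4}$$

where $a\ge1/(2q)$ makes the bins sum to 1. Suppose that a placement puts $t$ items of $I$ into bins of $S$. Then (1) is an equality at the root and at these $t$ bins. Every other constraint has slack at least $a$.

The unit normals of the bin constraints are orthogonal to one another. Each has inner product $-\rho$ with the unit normal of the root constraint, where

$$\rho=\frac1{\sqrt{(\ell+1)B}}=\frac1{\sqrt{q-1}}.$$

Suppose that we keep only the root constraint and some bin constraints. Let $\nu_0$ and $\nu_b$ be the signed distances by which a data column violates them. Quadratic programming duality gives its squared distance to the feasible set as

$$\begin{aligned}&\max_{\lambda,\lambda_b\ge0}\Big[2\lambda\nu_0-\lambda^2+\sum_b\big(2\lambda_b(\nu_b+\rho\lambda)-\lambda_b^2\big)\Big]\\&\qquad=\max_{\lambda\ge0}\Big[2\lambda\nu_0-\lambda^2+\sum_b(\nu_b+\rho\lambda)_+^2\Big].\end{aligned}\tag{5}$$

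Let $\delta(t)$ be the mean of (5) when there are $t$ bins and the violations come from standard Gaussian noise. This is the statistical dimension of the cone spanned by the normals (Amelunxen *et al.*, 2014). Up to a negligible error, $\delta(t)$ is the expected cost of the test. It does not depend on $\sigma$, which is why shrinking the noise does not help.

If the bins did not interact, $\delta$ would be linear in $t$. The key fact is that the root couples them to high order.

**Lemma 3.6.** *Let $k\equiv3\pmod4$ and $k=O(\log q)$. For large $q$,*

$$\Delta:=\sum_{t=0}^k(-1)^{k-t}\binom kt\delta(t)\ \ge\ q^{-k}.$$

Now consider a clause. Its variables lie in items $i_1,\dots,i_k$ of distinct groups. Let $S_u$ be the set of bins in the group of $i_u$ that make the $u$th literal false. Let $x_u$ indicate whether the parent of $i_u$ lies in $S_u$. The clause is violated exactly when $x_1\cdots x_k=1$.

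For $J\subseteq[k]$ and $y\in\{0,1\}^J$, define a test $(J,y)$ with $I=\{i_u:u\in J\}$. Its set $S$ is the union over $u\in J$ of $S_u$ if $y_u=0$, and of the complement of $S_u$ in its group if $y_u=1$. For this test, $t$ is the Hamming weight $|x_J\oplus y|$.

The *bundle* of the clause contains the following tests:

- the test $(J,0)$, for each $J$ with $k-|J|$ even;
- all tests $(J,y)$ with $y\ne0$, for each $J$ with $k-|J|$ odd.

The sum of $\delta(|x_J\oplus y|)$ over all $y$ does not depend on $x$. The tests of the second kind therefore contribute a constant minus $\delta(|x_J|)$. The sum of $\delta$ over the bundle is

$$\text{const}+\sum_{J\subseteq[k]}(-1)^{k-|J|}\delta(|x_J|)=\text{const}+\Delta\,x_1\cdots x_k,\tag{6}$$

since the terms cancel in pairs whenever some $x_u=0$. Thus each violated clause raises the expected cost by $\Delta$, up to a negligible error. Repeating the samples with fresh noise makes the actual cost follow its expectation.

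### 3.6 Extensions

Several tools model the variant reads directly, as binomial with success probability $F_{v,s}/2$. Bayesian tools integrate over $M$ instead of maximizing. We therefore consider four scores. Each is $-2$ times the natural logarithm of a likelihood. The likelihood is either Gaussian with a common variance or binomial. It is either maximized over $M$ or integrated against independent uniform priors on the columns of $M$.

**Theorem 3.7.** *Fix one of these scores and $0<\alpha<1$. Suppose that, for every $c$, a randomized algorithm with running time $O(q^{\alpha q})$ finds a tree within 1 of the best score, with probability at least $1/2$, on every input whose number of samples, denominators, and inverse variance or read depths are at most $q^c$. Then the Max-SAT conclusion of Theorem 3.3 holds.*

## 4 Discussion and Future Work

At inverse-polynomial accuracy, and with polynomially bounded data and weights, enumeration can be replaced by a single-exponential algorithm for $p=O(q/\log q)$, and by a $q^{o(q)}$ algorithm for $p=o(q)$. For unrestricted $p$, and under Hypothesis H, the exponent of EXACT cannot be lowered by any constant factor. In that case arbitrarily small noise raises the complexity from at most about $3^q$ to $q^{(1-o(1))q}$.

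The results have limits. Theorem 3.2 is asymptotic, its dependence on $p$ is steep, and we have not implemented it. Theorem 3.3 concerns computing a most likely tree, as EXACT does. It does not concern recovering the true tree, which is not identifiable in our instances. Their mixing proportions are chosen adversarially and contain zeros.

**Future work:** It is open whether polynomially many samples suffice in Theorem 3.3, and whether the theorem extends to a constant noise level. It is also open whether exact ranking takes single-exponential time for fixed $p$ and arbitrary variances.

# Supplementary material

## 5 Analysis of the ranking algorithm

**Rounding.** Let $G=c_0H^6$, for a large integer constant $c_0$. Round the data and the weights to multiples of $1/G$, and restrict the entries of $M$ to multiples of $1/G$. Call the resulting costs $\tilde{\mathcal C}_s$ and $\tilde{\mathcal C}$.

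A probability vector can be rounded to this grid, keeping its sum, so that each frequency moves by at most $q/G$. Each term of (2) then changes by $O(H^3/G)$. There are at most $H^2$ terms, so

$$\sum_s|\tilde{\mathcal C}_s(T)-\mathcal C_s(T)|\le1/H\qquad\text{for every }T.\tag{7}$$

Fix a sample and measure mass in units of $1/G$. Then $M$ is a nonnegative integer vector with sum $G$. Let $x_u$ be the mass in the subtree of $u$. We have

$$G^3\tilde{\mathcal C}_s(T)=\min_M f(M),\qquad f(M)=\sum_{u\ne r}f_u(x_u),$$

where each $f_u$ is convex, takes integer values, and is bounded by $H^{O(1)}$ on $\{-1,\dots,G+1\}$.

**Certificates.** Define $\Psi(M)=qf(M)+\sum_uuM_u$. Call $M$ *stable* if moving one unit of mass from one node to another never decreases $\Psi$. Such a move changes $\sum_uuM_u$ by less than $q$ in absolute value.

**Lemma 5.1.** *Each tree has exactly one stable $M$ of total mass $G$, and this $M$ minimizes $f$.*

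*Proof.* Among the minimizers of $f$, one with the least $\sum_uuM_u$ is stable.

Suppose that $M\ne M'$ are both stable. Regard $x_u-x'_u$ as a flow from $u$ to its parent. The net outflow at $u$ is $M_u-M'_u$. Following the flow gives a path from a node $y$ with $M_y>M'_y$ to a node $z$ with $M_z<M'_z$.

Move one unit from $y$ to $z$ in $M$, and one unit from $z$ to $y$ in $M'$. On each edge of the path, the values $x_u$ and $x'_u$ each take one step in the direction of the other. No other subtree mass changes. By convexity, the two changes in $f$ add up to at most zero. Stability makes each change nonnegative, so both vanish. The two changes in $\Psi$ are then $z-y$ and $y-z$. One of them is negative, a contradiction. ∎

**Pieces.** A *piece* is a tree on a set $S\subseteq[q]$, with any root $v\in S$, together with integer masses of total at most $G$ in each sample. Define $f$, $\Psi$ and stability as above, omitting the term $f_v$ of the root of the piece. Its *signature* records four numbers for each sample:

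- the total mass $x$;
- the value of $f$;
- the least change $\lambda^+$ in $\Psi$ caused by adding a unit at some node;
- the least change $\lambda^-$ caused by removing a unit, with $\lambda^-=+\infty$ if $x=0$.

There are $H^{O(p)}$ signatures.

Suppose that we attach a piece with root $v_2$ as a child of the root of a disjoint piece. Use the subscripts 2 and 1 for their signatures, and put

$$\bar\lambda_2^\pm=\lambda_2^\pm+q\big(f_{v_2}(x_2\pm1)-f_{v_2}(x_2)\big).$$

A move within either piece changes $\Psi$ as it did before. A move between the pieces is a removal and an addition that affect disjoint terms. So the union is stable exactly when both pieces are stable and, in every sample,

$$\lambda_1^++\bar\lambda_2^-\ge0\qquad\text{and}\qquad\lambda_1^-+\bar\lambda_2^+\ge0.\tag{8}$$

The union has mass $x_1+x_2$ and $\lambda^\pm=\min\{\lambda_1^\pm,\bar\lambda_2^\pm\}$. Its value of $f$ is the sum of the two old values and $f_{v_2}(x_2)$. Its signature is therefore determined by the two old signatures.

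---

**Algorithm 1** Count stable pieces by node set, root and signature

1. Record every piece with one node.
2. For each $S$ with $|S|\ge2$, in order of size, and each $v\in S$, consider every split $S=S_1\sqcup S_2$ with $v\in S_1$ and $\min(S\setminus\{v\})\in S_2$, and every $v_2\in S_2$.
3. For each pair of signatures of $(S_1,v)$ and $(S_2,v_2)$ that satisfies (8) and $x_1+x_2\le G$ in all samples, add the product of their counts to the count of the merged signature at $(S,v)$.
4. Return the counts with $S=[q]$, $v=r$, and mass $G$ in every sample.

---

**Proof of Theorem 3.2.** (a) A piece with at least two nodes has exactly one split of the kind in line 2. It detaches the branch that contains $\min(S\setminus\{v\})$. The counts are thus correct by induction. By Lemma 5.1, line 4 counts each tree exactly once, under a signature that contains all its costs $\tilde{\mathcal C}_s$.

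There are at most $3^q$ pairs $(S_1,S_2)$, so the time is $3^qH^{O(p)}$. To obtain the $j$th tree, sort the final signatures by cost and trace the recursion backwards. At a sum, use prefix counts to select a term. At a product, split the index by division with remainder. To count the trees in which $u\ne r$ is an ancestor of $u'$, forbid the steps with $v_2=u$ and $u'\notin S_2$. The error bound is (7).

(b) Rescale the costs so that $\sigma=1$. Fix a tree and a sample, with diagonal variance matrix $\Sigma$. Let $QF=b$ be a maximal linearly independent set of the constraints (1) that are active at the optimum. The optimum is the weighted projection of $\hat F$ onto this affine space, so

$$\mathcal C_s(T)=(Q\hat F-b)^\top(Q\Sigma Q^\top)^{-1}(Q\hat F-b).$$

Thus $G_0^2\mathcal C_s(T)$ is a fraction with denominator $\det(Q\Sigma Q^\top)$. By Hadamard's inequality, this determinant is at most $\prod_vW(1+|\partial v|)\le(2W)^q$.

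Distinct fractions with such denominators differ by at least $(2W)^{-2q}$. Run the algorithm with $H=3pG_0^2(2W)^{2q}$. By (7), each $\tilde{\mathcal C}_s(T)$ now determines $\mathcal C_s(T)$, which we find by trying every denominator. So each final signature determines the exact cost, and we sort the signatures by that cost. ∎

## 6 Proofs

**Proof of Lemma 3.1.** We may assume $\hat F\ge0$. List the root first, and then the other nodes by decreasing row sum, keeping equal rows together. In a tree that fits, the row of a parent dominates the row of its child. After relabeling nodes with equal rows in order of depth, every parent precedes its children.

For each $j$ and each set $S$, record whether the nodes of $S$ can be given earlier parents among the first $j$ nodes without violating (1). To pass from $j-1$ to $j$, try every subset of $S$ as the set of children of node $j$. This takes $3^q$ trials for each $j$. ∎

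**Proof of Lemma 3.4.** We may assume that no clause contains a variable twice.

*Step 1: short clauses.* Let $k_0=\lceil(d+1)\epsilon^{-1}\log N\rceil$, and process the clauses in order. While the current clause has more than $k_0$ literals, branch in two ways. Either cut it down to its first $k_0$ literals, or set those literals to false and simplify the formula. Variables that have been set are kept as unused variables.

The second option occurs at most $N/k_0$ times along a branch, and the list of clauses at which it occurs determines the branch. Hence there are at most $(N^d+1)^{N/k_0}\le2^{\epsilon N}$ final formulas.

Cutting a clause never lowers the number of violations. Every assignment also has a branch on which this number is unchanged: take the second option exactly when the $k_0$ literals are all false. It therefore suffices to solve the final formulas and keep the assignment that is best for the original one.

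*Step 2: few collisions.* Distribute the variables independently and uniformly among $\Gamma=\lceil N^\epsilon\rceil$ classes, and put $c=\lceil(d+1)/\epsilon\rceil$. In a given clause, the probability that at least $c$ variables fall into the class of an earlier variable is at most $(k_0^2/\Gamma)^c=o(N^{-d})$. Resample until this happens in no clause. In every clause, fewer than $2c$ variables then share their class with another variable of the clause.

*Step 3: no collisions.* We apply a subcube code within each class. Let $D=\lceil\log(2c)\rceil$, and choose an integer constant $h$ with $(1+1/h)^D\le1+\epsilon/2$. Pad each class and cut it into one or more arrays indexed by $[h]^D$. Extend each array to $[h+1]^D$ with new variables. Call the extended array *valid* if every axis-parallel line has even parity. Each array has exactly one valid extension.

Color each variable by its class and its position in $[h+1]^D$. There are $O(N^\epsilon)$ colors and at most $(1+\epsilon)N$ variables.

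We claim that any list of at most $2^D$ requested positions, possibly repeated, can be *served* by pairwise disjoint sets of positions. Here a set serves a request if, in every valid array, its entries sum modulo 2 to the requested entry.

The claim is trivial for $D=0$. For larger $D$, split the array into $h+1$ slices, each of which is a valid array of dimension $D-1$. A request can be passed either to its own slice or to all the other slices. If no slice holds more than $2^{D-1}$ requests, pass each request to its own slice. Otherwise, the overloaded slice keeps $2^{D-1}$ requests and passes the rest to all other slices, while the remaining requests stay in their own slices. Every slice now has at most $2^{D-1}$ requests, and induction proves the claim.

In each clause, apply the claim to every class that occurs more than once. Replace each variable of that class by the corresponding sum, taken in the variable's own array. The clause becomes a condition on at most $k_0+O(1)$ variables, all of different colors.

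Choose a common $k=k_0+O(1)$ that is large enough and satisfies $k\equiv3\pmod4$. Add variables of other colors to the condition until it has $k$ of them. Then write one clause for each assignment of these $k$ variables that violates the condition. This produces at most $2^k=N^{O(1)}$ clauses. Exactly one of them is violated when the condition fails, and none is violated otherwise.

Treat each parity condition in the same way, and repeat its clauses $N^d+1$ times. An optimal assignment then makes all arrays valid, and so gives an optimal assignment of the formula from Step 1. ∎

**Proof of Lemma 3.5.** A placement satisfies (1) in every shape column. For any other tree, one of three cases occurs.

1. Some bin has a parent other than the root. The column of that bin violates (1) at the parent by 1.
2. All bins are children of the root, but the parent of some item is not a bin of its group. The column of that item violates (1) at the parent by at least $1/A$.
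3. Neither case occurs. Then some bin has more than $\ell$ items, and the last column violates (1) there by at least $1/(\ell B)$.

Each violation is at least $1/q$, and each constraint has a coefficient vector of norm at most $\sqrt q$. This gives the distance bound.

For the last assertion, consider first the column of a bin or the last column. Fix all bins and permute the items within their groups. For the column of an item $i$, fix $i$, exchange its parents in the two placements, and permute the other items accordingly. ∎

**Proof of Lemma 3.6.** Let $\varphi$ be the standard Gaussian density, and put $\mu_0=\varphi(0)=(2\pi)^{-1/2}$ and $\gamma=\sqrt{1-k\rho^2}$. Note that $k^3\rho\to0$. All implied constants in this proof are absolute.

*An integral formula.* Let $Z,g_1,\dots,g_k$ be independent standard Gaussians, and put $\nu_0=\gamma Z-\rho\sum_ug_u$. This variable has variance 1 and covariance $-\rho$ with each $g_u$. For $x\in\{0,1\}^k$, we therefore have $\delta(|x|)=\mathbb E\max_{\lambda\ge0}L_x(\lambda)$, where

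$$L_x(\lambda)=2\lambda\nu_0-\lambda^2+\sum_ux_uh_u^2,\qquad h_u=(g_u+\rho\lambda)_+.$$

Since $k\rho^2<1$, the function $L_x$ is concave. Its maximum is thus $L_x(0)+\int_0^\infty L_x'(\lambda)_+\,d\lambda$. Write $\psi(z)=\mathbb E(\gamma Z+z)_+$, so that $\psi''(z)=\gamma^{-1}\varphi(z/\gamma)$. Averaging over $Z$ first gives

$$\delta(|x|)=\frac{|x|}2+2\int_0^\infty\mathbb E\,\psi\Big(-\lambda+\rho\sum_u(x_uh_u-g_u)\Big)\,d\lambda.$$

Take the difference between $x_u=1$ and $x_u=0$ in each coordinate. The linear term vanishes, because $k\ge3$. The mixed difference of the smooth term is the integral of its mixed derivative over $[0,1]^k$. Let $\theta_1,\dots,\theta_k$ be independent and uniform on $[0,1]$, and substitute $\lambda=\gamma y$. We obtain

$$\Delta=2\rho^k\gamma^{2-k}\int_0^\infty\mathbb E\Big[\varphi^{(k-2)}(-y+\zeta)\prod_uh_u\Big]dy,\qquad\zeta=\frac\rho\gamma\sum_u(\theta_uh_u-g_u).\tag{9}$$

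*Estimating the integral.* Fix $y$, and let $\mu=\mathbb Eh_1$. Then

$$\max\{\mu_0,\rho\lambda\}\le\mu\le\mu_0+\rho y\le\mu_0e^{3\rho y}.$$

In particular, $(\mu/\mu_0)^k=1+O(k\rho\,e^{y/4})$.

Let $\mathbb E'$ denote expectation after reweighting by $\mu^{-k}\prod_uh_u$. Under $\mathbb E'$, each $g_u$ has density at most $(3|g|+1)\varphi(g)$. Writing $\bar g=\frac1k\sum_u|g_u|$, convexity gives $\mathbb E'e^{\bar g/2}=O(1)$. Also, $|\theta_uh_u-g_u|\le|g_u|+\rho\lambda$, and hence

$$|\zeta|\le2k\rho(\bar g+y).$$

Cramér's inequality for Hermite polynomials (Abramowitz and Stegun, 1964, 22.14.17) gives $|\varphi^{(j)}(z)|\le\sqrt{j!}\,e^{-z^2/4}$. For $j\le k$, this is at most $\sqrt{k!}\,e^{1+z}$. By the mean value theorem,

$$\big|\varphi^{(k-2)}(-y+\zeta)-\varphi^{(k-2)}(-y)\big|\le\sqrt{k!}\,|\zeta|e^{1-y+|\zeta|}=O\big(k\rho\sqrt{k!}\big)\,e^{(\bar g-y)/2}.$$

Combining these estimates, the integrand in (9) equals

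$$\mu^k\,\mathbb E'\varphi^{(k-2)}(-y+\zeta)=\mu_0^k\Big[\varphi^{(k-2)}(-y)+O\big(k\rho\sqrt{k!}\big)e^{-y/4}\Big].$$

Integration yields

$$\Delta=2(\rho\mu_0)^k\gamma^{2-k}\Big[\varphi^{(k-3)}(0)+O\big(k\rho\sqrt{k!}\big)\Big].$$

Write $k-3=2j$. Since $j$ is even, $\varphi^{(2j)}(0)=\mu_0(2j-1)!!\ge\mu_0$. Moreover,

$$\frac{((2j-1)!!)^2}{(2j)!}=\binom{2j}j4^{-j}\ge\frac1{2j+1},$$

so $\varphi^{(k-3)}(0)\ge\mu_0\sqrt{k!}/k^2$. The relative error is therefore $O(k^3\rho)=o(1)$. For large $q$, we conclude that $\Delta\ge\mu_0(\rho\mu_0)^k\ge q^{-k}$. ∎

**Proof of Theorem 3.3.** Apply Lemma 3.4, take one of the resulting formulas, and draw the masks. Formulas without clauses are trivial. Let $p_0\ge1$ be the total number of tests in the bundles of all clauses. Each bundle has at most $3^k$ tests, so $p_0=N^{O(1)}$.

*The data.* One *round* consists of these tests and $p_0$ copies of each shape column. Take $R=p_0q^{2k+8}$ rounds, and add independent Gaussian noise of standard deviation $\sigma$ to every entry. Then

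$$p=Rp_0(q+1)=q^{O(\log q)}.$$

Every true column lies in the polytope of every placement. These are therefore model data, with any placement as the true tree.

Let $\mathcal E$ be the event that the standardized noise $g$ of every column satisfies $\|g\|\le q$. Gaussian tail bounds give $\Pr(\mathcal E^c)\le e^{-\Omega(q^2)}$.

*Placements.* Fix a placement $T$. In each sample $s$, the true column $F$ is feasible, so $\mathcal C_s(T)\le\|g\|^2$. The variables

$$Y_s=\mathcal C_s(T)\,\mathbf 1\{\|g\|\le q\}$$

are independent, lie in $[0,q^2]$, and have means at most $q$. For a shape column, Lemma 3.5 shows that $\mathbb EY_s$ is the same for all placements.

For a test column, project the data onto the set defined by the $t+1$ constraints that are tight at $F$. This set is convex and contains $F$. When $\|g\|\le q$, the projection is thus within $\sigma q\le q^{-2}$ of $F$. Every omitted constraint changes by at most $q^{-3/2}$, which is less than its slack. So the projection lies in $P_T$, and (5), in units of $\sigma$, gives the cost. The value of (5) is always at most $\|g\|^2$. Hence $|\mathbb EY_s-\delta(t)|\le e^{-\Omega(q^2)}$.

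Let $V(T)$ be the number of clauses violated by the assignment that $T$ encodes. By (6),

$$\mathbb E\sum_sY_s=C_0+R\Delta V(T)+o(1),$$

where $C_0$ does not depend on $T$. By Hoeffding's inequality, the sum deviates from its mean by more than $Rq^{-k}/8$ with probability at most

$$2\exp\Big(-\frac{R^2q^{-2k}}{32pq^4}\Big)=2\exp\Big(-\frac{q^4}{32(q+1)}\Big).$$

Take a union bound over fewer than $q^q$ placements. With probability $1-e^{-\Omega(q^2)}$, the event $\mathcal E$ holds and every placement satisfies

$$|\mathcal C(T)-C_0-R\Delta V(T)|\le Rq^{-k}/4,\qquad\mathcal C(T)\le2Rp_0q^2.\tag{10}$$

*Other trees.* On $\mathcal E$, Lemma 3.5 shows that every tree other than a placement has cost at least

$$Rp_0\big(q^{-3/2}/\sigma-q\big)^2\ge Rp_0q^3/2.$$

By (10) and Lemma 3.6, a placement that does not minimize $V$ among placements costs at least $Rq^{-k}/2>q^2$ more than one that does. Thus every tree within $q^2$ of the minimum cost is a placement that minimizes $V$.

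*The Max-SAT algorithm.* With probability at least $e^{-q}$ over the masks, some placement encodes an optimal assignment. In that case, the assumed algorithm returns such a placement with probability at least $2^{-q}-e^{-\Omega(q^2)}$. The required digits of the Gaussians can be generated in time $(pq)^{O(1)}$ with total variation error $e^{-q^2}$, which does not affect this estimate.

Repeat the experiment $8^q$ times for each formula, decode every placement returned, and keep the best assignment. Since $8>2e$, this succeeds with probability $1-o(1)$. By (3), the total time is

$$2^{\epsilon N}\cdot8^q\cdot q^{\alpha q}\cdot q^{O(\log q)}\ \le\ 2^{\left(\epsilon+\alpha\frac{1+\epsilon}{1-2\epsilon}+o(1)\right)N}.$$

As $\epsilon$ can be arbitrarily small, the theorem follows. ∎

## 7 Other objective functions

**Proof of Theorem 3.7.** Use the formulas, masks and nodes of Section 3.4. If there are $m$ clauses, we use $p=q+2m$ samples: the shape columns, and two columns for each clause. No random noise is added. Put $\eta=p^{-10}$ and $K=p^{40}$.

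*Least squares.* Let $I$ be the set of the $k$ items of a clause. For a set $S$ of bins and $\theta\in\{k-1,k\}$, define a data column by

$$\hat F_i=\begin{cases}a+\eta,&i\in I,\\a,&i\notin I,\end{cases}\qquad\hat F_b=\begin{cases}\ell a,&b\in S,\\(\ell+1)a,&b\notin S.\end{cases}$$

Here $a\ge1/(2q)$ makes the bins sum to $1-\eta\theta/(\ell+1)$.

Suppose that a placement puts $t$ items of $I$ into $S$. Keep only the constraints at the root and at the bins of $S$. In (5), we have $\nu_b=\eta/\sqrt{\ell+1}$ for $t$ bins, $\nu_b=0$ for the others, and $\nu_0=-\rho\theta\eta/\sqrt{\ell+1}$. The squared distance is therefore

$$\frac{\eta^2}{\ell+1}\Big(t+\frac{(t-\theta)_+^2}{q-1-|S|}\Big).$$

The omitted constraints have slack at least $a-\eta$. The projection changes them by at most $\eta\sqrt{q(k+1)}$, so they remain satisfied.

For each clause, take one column with $S=S_1\cup\dots\cup S_k$, as in Section 3.5, and $\theta=k-1$. Take a second column with the complementary set of bins and $\theta=k$. The two linear terms add up to $k$. Since $|S_u|=A/2$, the total squared distance of a placement is

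$$\frac{\eta^2}{\ell+1}\Big(km+\frac{V(T)}{q-1-kA/2}\Big).\tag{11}$$

This is at most $p^{-18}$, and each violated clause adds at least $p^{-22}$. Every other tree has total squared distance at least $p^{-3}$, by Lemma 3.5. With inverse variance $K$, the placements that minimize $V$ therefore beat all other trees by at least $p^{18}$.

*Binomial counts.* Give an entry $x$ of the data a depth $n$ and $nx/2$ variant reads, choosing $n$ so that this is an integer. Up to a constant independent of the tree, fitting the value $y$ costs

$$\phi(y)=n\Big(x\ln\frac xy+(2-x)\ln\frac{2-x}{2-y}\Big).$$

In the shape columns, choose $n\in[K,2K]$. Placements pay zero there. Pinsker's inequality gives $\phi(y)\ge K(x-y)^2$, so every other tree pays at least $Kp^{-3}$.

In the clause columns, $x\in[1/(2p),1]$ has denominator at most $p^{12}$. We can thus choose $n=Kx(2-x)(1+O(p^{-5}))$. Taylor's theorem gives

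$$\phi(y)=K(x-y)^2\big(1+O(p^{-5})\big)\qquad\text{for }|x-y|\le p^{-6}.$$

Outside this range, convexity gives $\phi(y)\ge Kp^{-12}/2$. This exceeds the whole score of a placement at its least-squares fit. Both optimal fits therefore stay within the range, and the score of a placement is $K$ times (11), up to an error of $O(Kp^{-23})$. A gap of at least $p^{18}/2$ remains.

*Integrated likelihoods.* Fix a tree and a sample. Let $M^*$ maximize the likelihood, and let $\xi=p^{-50}$. The vectors $(1-\xi)M^*+\xi M$, with $M$ in the simplex, have prior mass $\xi^{q-1}$.

On this set, the likelihood is within a constant factor of its maximum. In the Gaussian case, convexity shows that the cost rises by at most $\xi Kq$. In the binomial case, each of the at most $2Kq$ reads keeps at least a fraction $1-\xi$ of its probability.

Replacing maximization by integration thus raises the score of every tree by an amount between 0 and $O(pq\log p)$. This is smaller than half the gap.

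For each of the four scores, any tree within 1 of the best is therefore a placement that minimizes $V$. All parameters are polynomial in $q$. The last step of the proof of Theorem 3.3 completes the argument. ∎
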